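# Variational Inference: The Evidence Lower Bound Collapses Above the Detection Threshold in Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational inference is a standard method for fitting stochastic block models, and its failures on sparse networks are often attributed to poor optimization. We show that the objective itself is at fault. For block models with bounded degree, the global maximizer of the evidence lower bound reports no communities on a whole interval of degrees above the information-theoretic threshold. This holds for the mean-field family, for every structured family of sublinear treewidth, and for mixtures with subexponentially many components. For two communities and large degree, we prove that all these families share one sharp threshold. It lies between $3/2$ and $4\log 2$ times the Kesten–Stigum threshold, and the accuracy jumps there.

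## 1 Introduction

Variational inference (VI) fits a latent variable model by maximizing the evidence lower bound (ELBO) over the model parameters and a tractable family of distributions. Daudin et al. (2008) applied it to the stochastic block model (SBM). When the average degree grows, the resulting estimator is consistent, asymptotically normal and minimax optimal (Celisse et al., 2012; Bickel et al., 2013; Gaucher and Klopp, 2021). Batch coordinate ascent (BCAVI) then attains the optimal error exponent from a good initialization (Zhang and Zhou, 2020; Liu et al., 2026).

At bounded degree the benchmark is the detection threshold. For two equal communities with edge probabilities $a/n$ and $b/n$, put $\lambda^2=(a-b)^2/(2(a+b))$. Labels correlated with the truth can be found exactly when $\lambda>1$, and then in polynomial time (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015, 2018). This is the Kesten–Stigum threshold. To our knowledge, it has not been determined whether the variational estimator attains it.

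Li and Le (2023) observed in simulations that BCAVI on sparse networks often ends with equal within- and between-community probabilities. They proposed hard thresholding the posterior as a remedy, motivated by the saddle points found by Sarkar et al. (2021). Yin et al. (2020) instead enlarge the variational family. Their observation raises two questions. Would a perfect optimizer avoid the collapse? Would a richer tractable family avoid it?

We answer both negatively. First, on an interval of degrees above the detection threshold, the collapsed solution is globally optimal for every family that factorizes in a weak sense. The numbers of true and fitted communities are arbitrary. Second, for two communities and large degree, we find the threshold at which the collapse ends and show that structured families do not move it.

The closest earlier results concern other settings. Zhang et al. (2012) found numerically that mean-field inference is unreliable near the threshold. Ghorbani et al. (2019) showed that, with parameters fixed at their true values, it can report spurious structure *below* the threshold. Our failure goes in the opposite direction and arises because the parameters are learned. That the ELBO favors parameters with a nearly factorized posterior is a known intuition (Turner and Sahani, 2011), and Nakajima et al. (2015) computed an analogous threshold for variational PCA. The order of the mean-field error for a fixed Ising model was studied by Jain et al. (2018).

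## 2 BCAVI and Structured Variational Families

### 2.1 The ELBO for SBM

A parameter $\vartheta=(\pi,S)$ consists of a probability vector on $[K]$ and a symmetric $K\times K$ matrix. Under $\mathbb P_\vartheta$ the labels $z_i$ are i.i.d. with law $\pi$. Given the labels, the entries $A_{ij}$, $i<j$, are independent Bernoulli$(S_{z_iz_j}/n)$. For a distribution $Q$ on $[K]^n$,
$$\mathrm{ELBO}(Q,\vartheta)=\mathbb E_Q\log \mathbb P_\vartheta(A,z)-\mathbb E_Q\log Q(z).$$
Let $d$ be the expected degree of the observed network and $\mathbb P_0$ the Erdős–Rényi law with edge probability $d/n$. Put $\ell_\vartheta=\log(\mathbb P_\vartheta(A)/\mathbb P_0(A))$. The gain over the model without communities is
$$G(Q,\vartheta)=\mathrm{ELBO}(Q,\vartheta)-\log\mathbb P_0(A)=\ell_\vartheta-\mathrm{KL}\big(Q\,\|\,\mathbb P_\vartheta(\cdot\mid A)\big).\tag{1}$$

### 2.2 Classical BCAVI for two communities

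The *symmetric fit*, as in the theory of Li and Le, has labels $z_i=\pm1$ and uniform $\pi$. Its within- and between-community probabilities $p,q\in[0,1]$ are free. Let $N=\binom n2$, let $\bar p$ be the edge density, and set
$$X=\frac1N\sum_{i<j}\mathbb E_Qz_iz_j,\qquad W=\sum_{i<j}(A_{ij}-\bar p)\,\mathbb E_Qz_iz_j,\qquad N_\pm=\frac{N(1\pm X)}2 .$$
For fixed $Q$ the ELBO is maximized at
$$\hat p=\bar p+\frac{W}{N(1+X)},\qquad \hat q=\bar p-\frac{W}{N(1-X)}.\tag{2}$$
Write kl for the Bernoulli divergence and $\mathbb P_{\bar p}$ for the Erdős–Rényi law of density $\bar p$. The maximum equals
$$\log \mathbb P_{\bar p}(A)+D-\mathrm{KL}(Q\|\mathrm{Unif}),\qquad D=N_+\mathrm{kl}(\hat p,\bar p)+N_-\mathrm{kl}(\hat q,\bar p).\tag{3}$$
Note that $\log\mathbb P_{\bar p}(A)-\log\mathbb P_0(A)=O_P(1)$.

A product measure is described by its means $m\in[-1,1]^n$. Its divergence from the uniform law is $nI(m)$, where
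$$I(m)=\frac1n\sum_iJ(m_i),\qquad J(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y)\ge \frac{y^2}2+\frac{y^4}{12}.$$
BCAVI alternates (2) with
$$m_i\leftarrow\tanh\Big(t\sum_{j\ne i}(A_{ij}-\tau)m_j\Big),\qquad t=\frac12\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},\qquad \tau=\frac1{2t}\log\frac{1-\hat q}{1-\hat p}.\tag{4}$$
The number $\tau$ lies between $\hat p$ and $\hat q$.

### 2.3 Factorized families

A *block product* is a distribution under which the blocks of some partition of $[n]$ have independent label vectors. The law inside each block is arbitrary.

**Definition (Factorized family).** A sequence of families $\mathcal Q_n$ is *factorized* if, for some $\eta_n\to0$, every member is a mixture of at most $e^{\eta_nn}$ block products with blocks of size at most $\eta_nn$. The partitions may depend on the data and on the mixture component.

This includes mean field, pairwise families, and mixtures of mean-field distributions. It also includes all Markov random fields on graphs of treewidth $k=o(n)$, such as spanning trees. Indeed, deleting $O(k/\eta)$ suitable vertices from such a graph leaves components of size at most $\eta n$. One takes $\eta=\sqrt{k/n}$ and conditions on the deleted labels.

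**Definition (Collapse).** The ELBO *collapses* over a parameter set $\Theta$ if the following holds for every factorized family. Whenever data-dependent $(Q_n,\vartheta_n)\in\mathcal Q_n\times\Theta$ satisfy $G(Q_n,\vartheta_n)\ge-o_P(n)$, we have, in probability,
$$\|S_n-d\|:=\max_{k,l}|(S_n)_{kl}-d|\to0,\qquad \tfrac1n\mathrm{KL}(Q_n\|\pi_n^{\otimes n})\to0 .$$

The choice $S\equiv d$, $Q=\pi^{\otimes n}$ has $G=0$, so the definition covers every global maximizer whenever this choice is allowed. The fitted model is then asymptotically Erdős–Rényi, and all but $o(n)$ fitted membership vectors are within $o(1)$ of the prior.

## 3 Theoretical Results

The true parameters are fixed as $n\to\infty$, and "whp" means with probability tending to one.

### 3.1 General block models

Let $\Theta_L$ be the set of parameters, with any number of classes, such that $\pi_k\ge1/L$ and $1/L\le S_{kl}\le L$ for all $k,l$.

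**Assumption 3.1 (Block model assumption).** The network is drawn from $\vartheta^*=(\pi^*,S^*)\in\Theta_L$, with true labels $x$. Moreover, $S^*\pi^*=d\mathbf 1$ and $d\ge1+1/L$.

Equality of the expected degrees is the usual condition for a detection threshold to exist. Define the information per node by
$$f=\limsup_n \frac1n\mathrm{KL}\big(\mathbb P_{\vartheta^*}(A)\,\|\,\mathbb P_0(A)\big).$$

**Theorem 1 (Collapse of the ELBO).** *For every $L$ there is $\kappa>0$ such that, under Assumption 3.1, the ELBO collapses over $\Theta_L$ whenever $f\le\kappa$.*

Now fix $\pi^*$ and a positive symmetric matrix $R$ with $R\pi^*=\mathbf 1$, and let $S^*=dR$. The information-theoretic threshold is $d_*=\sup\{d:f=0\}$. See Mossel et al. (2024) for its relation to testing and weak recovery.

**Corollary 2 (VI misses the detection threshold).** *Suppose $1<d_*<\infty$. For every $L$ there is $\delta>0$ such that the ELBO collapses over $\Theta_L$ for all $d\in[d_*,d_*+\delta]$.*

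The same $\delta$ serves all factorized families, so the gap does not shrink as the blocks, the treewidth or the number of components grow. In contrast, the exact log-likelihood gains order $n$ when $f>0$.

### 3.2 Two communities

**Assumption 3.2 (Two communities).** The true labels $x_i=\pm1$ are i.i.d. uniform, and $n$ is even. The edge probabilities are $(d+\lambda\sqrt d\,x_ix_j)/n$ with $0<\lambda<\sqrt d$. We use the symmetric fit, with no restriction on $p,q$.

For $m\in[-1,1]^n$ put
$$\rho=\frac{\|m\|_2^2}n,\qquad M=\frac{\langle m,x\rangle}n,\qquad \mu=\frac{\langle m,\mathbf 1\rangle}n,\qquad \psi=2\sqrt{(1-\mu^4)I(m)} .$$
Let $H^g(m)=(2n)^{-1/2}\sum_{i,j}g_{ij}m_im_j$ with i.i.d. standard Gaussian $g_{ij}$. For balanced $x$, define
$$F(\lambda)=\lim_{n\to\infty}\mathbb E\max_{m:\ \rho\ge0.1,\ \mu^2\le0.9}\Big\{\lambda M^2+\frac2nH^g(m)-\psi\Big\}.\tag{5}$$
Lemma 10 shows that the limit exists and has a unique zero $\lambda_{\rm VI}$.

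**Theorem 3 (Sharp variational threshold).** *We have $3/2<\lambda_{\rm VI}^2\le4\log2$. Under Assumption 3.2 the following hold.*

*(a) For each $\lambda_1<\lambda_{\rm VI}$ there is $d_0$ such that the ELBO collapses whenever $\lambda\le\lambda_1$ and $d\ge d_0$. Moreover, whp the unique maximizer of the mean-field ELBO is $m=0$, $p=q=\bar p$.*

*(b) Let $\lambda>\lambda_{\rm VI}$ and $d\ge d_0(\lambda)$. Take any factorized family containing the product measures. Whp the maximal gain is at least $c(\lambda)n$, with $c(\lambda)>0$, and every $Q$ within $o(n)$ of the maximum satisfies*
$$\mathbb E_Q|\langle z,x\rangle|/n\ge c_*/\lambda ,$$
*where $c_*>0$ is an absolute constant.*

At large degree, therefore, VI needs a signal-to-noise ratio more than 50% above the optimal one. Since $c_*$ is absolute, the transition is discontinuous. The upper bound $4\log2$ comes from inserting the true labels, and it matches the first-moment bound of Banks et al. (2016).

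**Corollary 4 (A gap at every degree).** *There is an absolute constant $\kappa_0>1$ such that both conclusions of Theorem 3(a) hold for all $d\ge3$ and $\lambda^2\le\kappa_0$.*

The collapsed point also attracts the algorithm, whatever the signal strength.

**Proposition 5 (Collapse of BCAVI).** *Under Assumption 3.2 there are $\rho_0>0$ and $\varepsilon_0<1/2$, depending on $d$ and $\lambda$, such that whp:*

*(i) every product measure with $0<\rho\le\rho_0$ has a strictly smaller value of (3) than $m=0$;*

*(ii) if a BCAVI iterate has $\rho\le\rho_0$, then $\rho\le2^{-2^s}$ after $s$ further iterations, and $\hat p,\hat q\to\bar p$;*

*(iii) if the initialization flips each true label independently with fixed probability $\varepsilon\in[\varepsilon_0,1/2]$, then the first iterate has $\rho\le\rho_0$.*

## 4 Discussion

Once $p$ and $q$ are learned, the uninformative solution is a strict local maximum of the mean-field ELBO. Throughout the range of Corollary 4 it is the global maximum. There every hard assignment, including any output of Threshold BCAVI, has an ELBO lower by order $n$. If thresholding helps in this range, it does so by excluding the optimum. We do not prove that the thresholded iteration is informative throughout the range.

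Theorem 1 restricts the fitted parameters to a compact positive set, and its constant is not explicit. We have bounded $\lambda_{\rm VI}$ but not evaluated it. The Bethe and TAP free energies are not lower bounds of the form (1), and our results do not apply to them.

## Appendix A. Proofs of Results for General Block Models in Section 3.1

Assumption 3.1 holds throughout. We work on the whp event that there are at most $Ln$ edges. There $\log\mathbb P_\vartheta(A,z)$, and hence $G(Q,\vartheta)$, is $C_Ln$-Lipschitz in $\vartheta\in\Theta_L$, uniformly in $z$ and $Q$. In particular,
$$G(Q,\vartheta)\le C_Ln\|S-d\|-\mathrm{KL}(Q\|\pi^{\otimes n}).\tag{A1}$$
The entropy of a mixture exceeds the average entropy of its components by at most the logarithm of their number. Thus, in a factorized family,
$$G\Big(\sum_kw_kQ_k,\vartheta\Big)\le\sum_kw_kG(Q_k,\vartheta)+o(n).\tag{A2}$$
By (A1) and (A2), collapse follows once we show $\|S_n-d\|\to0$ for block products with blocks of size $o(n)$.

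**Lemma 6 (Likelihood bounds).**

*(i) $\sup_\vartheta\ell_\vartheta\le fn+o_P(n)$, the supremum being over all parameters with at most $L$ classes.*

*(ii) If $\vartheta\in\Theta_L$ and $\|S-d\|\le L^{-5}$, then $\mathbb Ee^{\ell_\vartheta}=O(1)$.*

*Proof.* (i) The complete likelihood depends only on the class sizes and the edge counts between classes. These take at most $n^{C}$ values. Pairs $(A,z)$ sharing one value share a maximizing parameter, so $\sum_{A,z}\sup_\vartheta\mathbb P_\vartheta(A,z)\le n^C$. Hence $\mathbb E\sup_\vartheta e^{\ell_\vartheta-\ell_{\vartheta^*}}\le n^C$, and $\sup_\vartheta\ell_\vartheta\le\ell_{\vartheta^*}+O(\log n)$ whp.

Changing one edge changes $\ell_{\vartheta^*}$ by $O(1)$. Generate $A$ from the labels and independent uniform variables on the pairs. The Efron–Stein inequality gives $\mathrm{Var}(\ell_{\vartheta^*})=O(n)$. The mean of $\ell_{\vartheta^*}$ is the divergence defining $f$.

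(ii) Let $U=S^*-d$ and $V=S-d$ entrywise, and $d_n=d(1-d/n)$. Draw $x$ from $\pi^*$ and $z$ from $\pi$ independently. Summing over $A$ gives
$$\mathbb Ee^{\ell_\vartheta}=\mathbb E\prod_{i<j}\Big(1+\frac{U_{x_ix_j}V_{z_iz_j}}{nd_n}\Big)\le C\,\mathbb E\exp\Big(\frac1{2nd_n}\sum_{i,j}U_{x_ix_j}V_{z_iz_j}\Big).\tag{A3}$$
Put $Y_{kl}=\sum_{i:z_i=l}(\mathbf 1\{x_i=k\}-\pi^*_k)$. Since $U\pi^*=0$, the double sum equals $\sum U_{kk'}V_{ll'}Y_{kl}Y_{k'l'}$. This is at most $L^{-4}(\sum|Y_{kl}|)^2$, which is at most the average of the $Y_{kl}^2$. Given $z$, each $Y_{kl}$ is sub-Gaussian with variance proxy $n/4$. Jensen's inequality now bounds (A3). ∎

**Lemma 7 (Robust giant component).** *There is $\gamma>0$, depending only on $L$, such that whp the following holds. After deleting any $\gamma n$ vertices and any $\gamma n$ edges, some component still has at least $\gamma n$ vertices.*

*Proof.* Theorem 3.9 of Bollobás et al. (2007) gives the following for a fixed block model with positive entries. For each $\epsilon>0$ there is $\delta>0$ such that whp no deletion of $\delta n$ vertices and $\delta n$ edges shrinks the largest component by more than $\epsilon n$. That component has linear size when $d>1$. This proves the lemma for one model.

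For uniformity, multiply the class sizes and edge probabilities of this model by $1-\epsilon$, keeping it supercritical. Every sufficiently close model can be coupled to contain the resulting graph whp. The models satisfying Assumption 3.1 form a compact set, so finitely many such neighborhoods cover them. ∎

The next lemma is the main step. A fit of rank one misdescribes the degrees. Any other fit has a posterior that is far from every block product.

**Lemma 8 (Every nonconstant fit pays a linear price).** *Let $\vartheta\in\Theta_L$ with $S\not\equiv d$. There is $g>0$, depending only on $(\vartheta,d,L)$ and continuous in $d$, such that whp*
$$G(Q,\vartheta)\le\max(\ell_\vartheta,0)-gn$$
*for all block products $Q$ with blocks smaller than $\gamma n$.*

*Proof.* *Case 1: $S=ss^T$ has rank one.* Let $D_i$ be the degrees and $y=\sum_is_{z_i}$. Uniformly in $z$,
$$\frac{\mathbb P_\vartheta(A\mid z)}{\mathbb P_0(A)}=\prod_i(s_{z_i}/\sqrt d)^{D_i}\cdot\exp\Big(-\frac{y^2}{2n}+\frac{nd}2+O(1)\Big).$$
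Use $-y^2/(2n)\le-\sqrt d\,y+nd/2$ and average over $z$. This yields
$$\ell_\vartheta\le\sum_i\log\frac{\nu(D_i)}{\mathrm{Poi}_d(D_i)}+O(1),\qquad \nu=\sum_k\pi_k\mathrm{Poi}_{\sqrt d\,s_k}.$$
The summand grows at most linearly in $D_i$. By the law of large numbers for the degrees, the right side is $-n\,\mathrm{KL}(\mathrm{Poi}_d\|\nu)+o_P(n)$. Comparing means and variances shows that $\nu=\mathrm{Poi}_d$ only if $S\equiv d$. Since $G\le\ell_\vartheta$, we may take $g$ to be half of this divergence.

*Case 2: $S$ has rank at least two.* At most $\gamma n$ vertices have degree above $\Delta=2L/\gamma$. Delete them, and then delete all edges between different blocks. Every remaining component is smaller than $\gamma n$. By Lemma 7, more than $\gamma n$ edges therefore join vertices of degree at most $\Delta$ in different blocks.

For any $\alpha\le\gamma/(2\Delta^2)$, we can greedily select from these an induced matching with $k=\lfloor\alpha n\rfloor$ edges. Let $\mathcal V$ be its vertex set, and condition on the labels outside $\mathcal V$. The posterior of $z_{\mathcal V}$ is then proportional to
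$$\phi(z_{\mathcal V})\prod_{uv}\nu_{uv}(z_u,z_v),\qquad \nu_{uv}(l,l')\propto h_u(l)\,S_{ll'}\,h_v(l').$$
The product runs over the matching, and each $\nu_{uv}$ is a probability matrix. The factor $\phi$ collects the non-edges inside $\mathcal V$, so $e^{-4Lk^2/n}\le\phi\le1$. The function $h_u$ collects the prior and the pairs joining $u$ to $\mathcal V^c$, so $h_u(l)/h_u(l')\le L^{2\Delta+1}e^{2L}$.

Thus $\nu_{uv}$ lies in a compact set of probability matrices of rank at least two, determined by $S$ and $L$. Product laws have rank one. By Pinsker's inequality, there is $\beta=\beta(S,L)>0$ such that $\mathrm{KL}(\omega\|\nu_{uv})\ge\beta$ for every product law $\omega$.

Conditioning on labels preserves the block product structure of $Q$. So $z_u$ and $z_v$ are conditionally independent under $Q$ for each matched edge. Apply the chain rule, and then superadditivity of the divergence from a product measure:
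$$\mathrm{KL}\big(Q\|\mathbb P_\vartheta(\cdot\mid A)\big)\ge\sum_{uv}\mathbb E_Q\,\mathrm{KL}\big(Q(z_u,z_v\mid z_{\mathcal V^c})\,\|\,\nu_{uv}\big)-\frac{4Lk^2}n\ge\beta k-\frac{4Lk^2}n .$$
Choose $\alpha\le\beta/(8L)$. By (1), the lemma holds with $g=\alpha\beta/4$. ∎

**Proof of Theorem 1.** We first record a consequence of Lemma 8.

> $(*)$ The ELBO collapses over every compact $\Theta\subset\Theta_L$ on which $\mathbb Ee^{\ell_\vartheta}=O(1)$ pointwise.

Indeed, $\ell_\vartheta\le\log n$ whp for each $\vartheta\in\Theta$. By Lemma 8 and the Lipschitz bound, each $\vartheta\in\Theta$ with $S\not\equiv d$ has a neighborhood on which $G\le-gn/2$ whp. Finitely many of these cover $\{\vartheta\in\Theta:\|S-d\|\ge\epsilon\}$, for any $\epsilon>0$. This proves $(*)$.

By Lemma 6(ii), $(*)$ handles the parameters with $\|S-d\|\le L^{-5}$. The pairs $(\vartheta,d)\in\Theta_L\times[1,L]$ with $\|S-d\|\ge L^{-5}$ form a compact set. The same covering argument, now with Lemma 6(i), gives $g_0=g_0(L)>0$ such that whp $G\le(f-g_0)n$ for all such $\vartheta$ and all the block products. Take $\kappa=g_0/2$. ∎

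**Proof of Corollary 2.** Let $d'<d$. Given the labels, a network of degree $d$ is the union of one of degree $d'$ and an independent graph with edge probabilities $(d-d')R_{x_ix_j}/(n-d'R_{x_ix_j})$. The same holds under $\mathbb P_0$ with $R\equiv1$. Data processing, the chain rule and convexity give
$$f(d)\le f(d')+\frac{d-d'}2\sum_{k,l}\pi^*_k\pi^*_lR_{kl}\log R_{kl}.\tag{A4}$$
Hence $f(d)\le C(d-d_*)$ for $d\ge d_*$. Enlarge $L$ so that Assumption 3.1 holds near $d_*$, and apply Theorem 1. ∎

## Appendix B. Proofs of Results for Two Communities in Section 3.2

For $\lambda<1$, (A3) with $\vartheta=\vartheta^*$ gives $\mathbb Ee^{\ell_{\vartheta^*}}=O(1)$, so $f=0$. With $r=\lambda/\sqrt d$, (A4) then yields
$$f\le(\lambda^2-1)_+\,\frac{J(r)}{2r^2}.\tag{B1}$$
Here $J(r)/r^2\le\log2$, and $J(r)/r^2\to1/2$ as $r\to0$.

**Lemma 9 (A scalar inequality).** *Let $x$ be a uniform sign, $Z$ an independent standard Gaussian, and $m\in[-1,1]$ any random variable on the same space. Put $\rho=\mathbb Em^2$, $M=\mathbb Exm$, $\mu=\mathbb Em$, $\zeta=\mathbb EZm$ and $I=\mathbb EJ(m)$. If $\rho>0$, $\mu^2\le0.9$ and $\lambda^2=3/2$, then*
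$$\lambda M^2+2\sqrt\rho\,\zeta<2\sqrt{(1-\mu^4)I}.$$

*Proof.* Let $y=\mathbb E[m\mid x]$ and $w=\mathbb Ey^2=M^2+\mu^2$. We will show that
$$B:=\lambda w+2\sqrt\rho\,\zeta<2\sqrt I.$$
This suffices. Indeed, $\lambda\ge\frac43\sqrt{\log2}\ge\frac43\sqrt I$, so $B-\lambda\mu^2<2\sqrt I(1-\frac23\mu^2)$. Also $1-\frac23u\le\sqrt{1-u^2}$ for $0\le u\le12/13$. We use $I\ge\rho/2+\rho^2/12$ throughout.

*Case 1: $\rho\le1/2$.* Bessel's inequality gives $w+\zeta^2\le\rho$. Hence $B\le\lambda(w+\zeta^2)+\rho/\lambda\le(\lambda+1/\lambda)\rho$. One quarter of the square of this bound is $\frac{25}{24}\rho^2<\rho/2+\rho^2/12$.

*Case 2: $1/2\le\rho\le0.7$.* Draw a sign $\sigma$ with conditional mean $m$. By convexity and the chain rule, $I$ is at least $\mathbb EJ(y)$ plus the mutual information between $Z$ and $(\sigma,x)$. Regressing $Z$ on $\sigma-y$ leaves variance $1-\zeta^2/(1-w)$. The Gaussian entropy bound and $\mathbb EJ(y)\ge w/2$ therefore give
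$$\zeta^2\le(1-w)(1-e^{w-2I}).$$
It follows that $2\sqrt\rho\,\zeta\le\frac\lambda2(1-w)+\frac{2\rho}\lambda(1-e^{w-2I})$. Adding $\lambda w$ and maximizing over $w\in\mathbb R$, we get
$$\lambda B\le\tfrac32I+2\rho+\tfrac34\log\tfrac3{8\rho}.$$
It remains to check that
$$2\rho+\tfrac34\log\tfrac3{8\rho}<\sqrt{6I}-\tfrac32I\qquad\text{for }\tfrac12\le\rho\le0.7,\quad \tfrac{13}{24}\rho\le I\le\log2 .$$
The left side is convex and the right side concave, so the four corners suffice. At $\rho=0.5$ and $0.7$, the left side is below $0.785$ and $0.932$. At the corresponding values $I=13\rho/24$, the right side exceeds $0.868$ and $0.939$. At $I=\log2$ it exceeds $0.99$.

*Case 3: $\rho\ge0.7$.* Put $s=\sqrt\rho$, $v=1-\rho\le0.3$, $u_0=\sqrt{2/\pi}$ and $c_0=\sqrt{\pi/8}$. Let $u(y)=\inf_a(\mathbb E|Z+a|-ay)$. This even function satisfies $u(0)=u_0$ and $u''=-1/u$. Integrating $u''\le-1/u_0$, and then inserting the resulting bound into the equation, gives
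$$u(y)\le u_0-c_0y^2-0.082y^4 .$$

Let $h(t)=\mathbb P(|m|\le t)$. For any function $a=a(x)$,
$$\zeta\le\mathbb E\big(|Z+a|-ay\big)-\int_0^1\mathbb E\big[|Z+a|;\,|m|\le t\big]\,dt .$$
The density of $|Z+a|$ is at most $u_0$, so the integrand is at least $c_0h(t)^2$. Optimizing over $a$, we obtain
$$\zeta\le u_0-c_0w-0.082w^2-c_0\int_0^1h^2 .$$
We have $\int2t\,h=v$ and $\int h\operatorname{artanh}t=\log2-I$. The functions $t$ and $\operatorname{artanh}t-3t/2$ are orthogonal on $[0,1]$, with squared norms $1/3$ and $\pi^2/12-3/4$. Put $e=\log2-I-3v/4$. Bessel's inequality gives $c_0\int h^2\ge0.469v^2+8.64e^2$.

Next, $\lambda-2c_0s\le0.71sv$ for $s\in[\sqrt{0.7},1]$. This holds at both endpoints, and $s(1-s^2)$ is concave. Therefore $(\lambda-2c_0s)w-0.164sw^2\le0.77sv^2$, and
$$B/2\le s(u_0-0.084v^2)-8.64\,s\,e^2 .$$
Suppose $B/2\ge\sqrt I$. Move the last term to the left, square, and use $\sqrt I\ge s/\sqrt2$:
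$$\rho(u_0-0.084v^2)^2\ge I+12.2\rho e^2\ge0.75\rho-0.0569-0.0205/\rho .$$
The last step substitutes $I=\log2-3v/4-e$ and minimizes over $e$. For $v\le0.3$ we have $(u_0-0.084v^2)^2\le0.6367-0.133v^2$. By convexity, $0.0569/\rho+0.0205/\rho^2\le0.0774+0.153v$. Dividing the display by $\rho$ thus gives
$$0.133v^2-0.153v+0.0359\le0 .$$
This polynomial decreases on $[0,0.3]$ and is positive at $0.3$, a contradiction. ∎

**Lemma 10 (The threshold function).** *The limit (5) exists. There is $\lambda_{\rm VI}$ with $3/2<\lambda_{\rm VI}^2\le4\log2$ such that $F<0$ on $[0,\lambda_{\rm VI})$ and $F>0$ on $(\lambda_{\rm VI},\infty)$.*

*Proof.* For existence we adapt the argument of Guerra and Toninelli (2002). Let $F_n$ be the expectation in (5). A *cell* fixes $\rho$ at a point of a $\delta$-grid of $[0.1,1]$, and confines $(M,\mu,I)$ to a box of side at most $\delta$ within $\{\mu^2\le0.9\}$. Shrinking $m$ slightly moves it into a cell and changes the objective by $o_\delta(1)$.

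Let $E_n$ be the expected maximum of $H^g$ over a cell. By Gaussian concentration, $F_n$ is the maximum over cells of $2E_n/n+\lambda M^2-\psi$, evaluated at the center of the box, up to $o_\delta(1)+O_\delta(n^{-1/2})$.

Concatenating $k$ vectors from one cell gives a vector of the same cell in dimension $kn$. The covariance of $H^g$ is $\langle m,m'\rangle^2/(2n)$. On concatenations, a sum of $k$ independent copies therefore has the same variance as the process in dimension $kn$, and larger covariances. Slepian's inequality gives $E_{kn}\ge kE_n$. Hence $F_{kn}\ge F_n-o_\delta(1)-O_\delta(n^{-1/2})$. Appending boundedly many pairs of coordinates $(1,-1)$ covers the other dimensions at cost $o(1)$. So $\liminf F_n\ge\limsup F_n$.

On a cell, the increments of $H^g$ are dominated by those of $\sqrt\rho\,\langle g,m\rangle$, where $g$ is a standard Gaussian vector. Within each community, the empirical law of the $g_i$ converges to $N(0,1)$ in quadratic Wasserstein distance. The Sudakov–Fernique inequality thus gives
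$$F(\lambda)\le\sup\Big\{\lambda M^2+2\sqrt\rho\,\zeta-2\sqrt{(1-\mu^4)I}\Big\},$$
over the random variables of Lemma 9 with $\rho\ge0.1$ and $\mu^2\le0.9$. The supremum is attained, by tightness and uniform integrability. Hence $F(\sqrt{3/2})<0$.

Taking $m=x$ gives $F(\lambda)\ge\lambda-2\sqrt{\log2}$. Since $F$ is convex and nondecreasing, the lemma follows. ∎

Below, $o_d(1)$ denotes a quantity bounded in absolute value, whp as $n\to\infty$, by a number that tends to zero as $d\to\infty$. All such bounds are uniform for bounded $\lambda$. Put
$$\xi_{ij}=\frac{A_{ij}-\mathbb E[A_{ij}\mid x]}{\sqrt d},\qquad H(m)=\sum_{i<j}\xi_{ij}m_im_j,\qquad T(m)=\lambda M^2+\frac2nH(m).$$
The next comparison is of the kind used by Dembo et al. (2017).

**Lemma 11 (Gaussian approximation).** *Let $\varphi$ be a bounded function on a nonempty set $\mathcal T\subset[-1,1]^n$, both depending only on $x$. For either sign,*
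$$\sup_{\mathcal T}(\pm H+\varphi)=\mathbb E_g\sup_{\mathcal T}(H^g+\varphi)+o_d(1)\,n .$$

*Proof.* Condition on $x$. The diagonal of $H^g$ contributes $O(\sqrt n)$. By Bernstein's inequality and a union bound, both coefficient matrices have $\ell_\infty\to\ell_1$ norm at most $Cn$, whp and in expectation. Round $m$ to a $\delta$-grid, and replace $\varphi$ by its supremum over each grid cube. This costs $C\delta n$.

Replace the maximum by $b^{-1}\log\sum\exp(b\,\cdot)$, which costs $n\log(3/\delta)/b$. The second and third derivatives of this function in one coefficient are $O(b)$ and $O(b^2)$. Both $|\mathrm{Var}\,\xi_{ij}-1/n|$ and $\mathbb E|\xi_{ij}|^3$ are $O(1/(n\sqrt d))$. Replacing the coefficients by Gaussians one at a time changes the expectation by at most $C(b+b^2)n/\sqrt d+o(n)$.

Take $b=d^{1/6}$ and $\delta=1/b$. Finally, the left side has variance $O(n)$ by the Efron–Stein inequality. ∎

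**Proof of Proposition 5.** Whp $\sum_iD_i^4\le Cn$ and $\bar p\asymp1/n$. For every $m\in[-1,1]^n$, the Cauchy–Schwarz and Young inequalities give
$$\|Am\|_2^2\le\sum_jm_j^2\sum_{i\sim j}D_i\le\Big(\sum_jm_j^4\Big)^{1/2}\Big(\sum_iD_i^4\Big)^{1/2}\le Cn\rho^{1/2}.$$
Consequently $|W|\le Cn\rho^{3/4}$. Also $|X|\le2\rho$.

For small $\rho$, bounding kl by the chi-square divergence gives
$$D\le \frac{W^2}{N\bar p(1-\bar p)(1-X^2)}\le Cn\rho^{3/2}.$$
Since $nI(m)\ge n\rho/2$, (i) follows from (3).

For small $\rho$, (2) also gives $|t|\le C\rho^{3/4}$ and $\tau\le C/n$. By (4), the next iterate has $\rho'\le Ct^2\rho^{1/2}\le C\rho^2$. With $C\ge1$ and $\rho_0\le1/(2C)$, this proves (ii).

For the initialization in (iii), $X\to0$ and $W/n\to\lambda\sqrt d(1-2\varepsilon)^2/2$ in probability. So for $\varepsilon$ near $1/2$, the first iterate has $\rho\le Ct^2\le C(1-2\varepsilon)^4+o_P(1)$. ∎

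**Proof of Theorem 3.** The bounds on $\lambda_{\rm VI}$ are in Lemma 10. Write $G(Q)$ for the gain maximized over $p,q$. Let $Q$ be a block product with blocks of size $o(n)$ and means $m$. All estimates below are uniform in $Q$.

*Step 1: Unbalanced distributions.* Replacing the uniform prior by the prior with mean $\mu$ raises the ELBO by exactly $nJ(\mu)$. By Lemma 6(i),
$$G(Q)/n\le f-J(\mu)+o_P(1).\tag{B2}$$
If $\mu^2>0.9$, then $J(\mu)>0.51$. Together with (B1), this gives
$$G(Q)/n\le\max(\lambda^2,1)/4-0.76+o_d(1).\tag{B3}$$

*Step 2: Reduction to the means.* A standard first-moment bound shows that, for some $\eta=\eta(d)>0$, whp every set of $k\le\eta n$ vertices spans at most $2k$ edges. So at most $2n$ edges lie inside blocks. Hence
$$X=\mu^2+o(1),\qquad W=\tfrac12n\sqrt d\,\big(T(m)+o_d(1)\big).$$
Whp $T$ is bounded by a constant independent of $d$. When $\mu^2\le0.9$, we may therefore expand (3) to second order. Using $\mathrm{KL}(Q\|\mathrm{Unif})\ge nI(m)$, we get
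$$\frac{G(Q)}n\le\frac{T^2-\psi^2}{4(1-\mu^4)}+o_d(1),\tag{B4}$$
with equality for product measures.

Balancing $x$ changes $M$ by $o_P(1)$. So Lemma 11 gives, with maxima over $\{\rho\ge0.1,\ \mu^2\le0.9\}$,
$$\max(T-\psi)=F(\lambda)+o_d(1),\qquad\max(2|H|/n-\psi)=F(0)+o_d(1).\tag{B5}$$
The norm of a normalized GOE matrix tends to $2$, so Lemma 11 also gives $2|H|/n\le2\rho+o_d(1)$ for all $m$. For $\rho\le0.1$ we have $\mu^2\le\rho$, and hence
$$\psi\ge1.4\sqrt\rho,\qquad 2\rho\le0.64\sqrt\rho.\tag{B6}$$

*Step 3: Proof of (a).* Here $\lambda\le2\sqrt{\log2}<2$. Suppose $G(Q_n,\vartheta_n)\ge-o_P(n)$ for block products $Q_n$. By (B3), $\mu^2\le0.9$, and by (B4), $|T|\ge\psi-o_d(1)$. Since $F(0)\le F(\lambda)\le F(\lambda_1)<0$, (B5) excludes $\rho\ge0.1$.

For $\rho\le0.1$ we have $|T|\le4\rho+o_d(1)$, so (B6) forces $\rho=o_d(1)$ and $T=o_d(1)$. By (2), for large $d$ the optimal parameter $\hat\vartheta_n$ for $Q_n$ lies whp in the box $\|S-d\|\le\sqrt d/8$.

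On this box $S_{zz'}-d=\sqrt d(\alpha+\beta zz')$ with $|\alpha|+|\beta|\le1/8$. The exponent in (A3) is
$$(1+o(1))\,\lambda\big(\alpha\langle x,\mathbf 1\rangle^2+\beta\langle x,z\rangle^2\big)/(2n).$$
Both inner products are sums of $n$ independent signs, so $\mathbb Ee^{\ell_\vartheta}=O(1)$. Now fix $d$ and apply $(*)$. It shows that $n\hat p,n\hat q\to d$ and $\mathrm{KL}(Q_n\|\mathrm{Unif})=o_P(n)$. In particular $X\to0$.

By (A1), $G(Q_n,\hat\vartheta_n)\le o_P(n)$. Therefore
$$N_+\mathrm{kl}(\hat p,p_n)+N_-\mathrm{kl}(\hat q,q_n)=G(Q_n,\hat\vartheta_n)-G(Q_n,\vartheta_n)=o_P(n).$$
So $np_n,nq_n\to d$, which proves collapse. A mean-field maximizer consequently has $\rho=o_P(1)$, and it equals $0$ whp by Proposition 5(i).

*Step 4: Proof of (b).* Let $G_{\rm MF}$ be the maximal gain over product measures. Apply the equality case of (B4) to the first maximizer in (B5), and to $m=x$:
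$$G_{\rm MF}/n\ge\max\{F(\lambda)^2/4,\ \lambda^2/4-\log2\}-o_d(1).\tag{B7}$$
This proves the claim about the maximal gain. By (B3), (B4) and (B7), every block product has $G(Q)\le G_{\rm MF}+o_d(1)n$.

Let $c=\min(|F(0)|,0.7)$. By (B5) and (B6), $2|H|/n\le\psi-c\sqrt\rho+o_d(1)$ whenever $\mu^2\le0.9$. If also $|M|\le c/\lambda$, then $\lambda M^2\le c\sqrt\rho$. In that case $|T|\le\psi+o_d(1)$, and (B4) gives $G(Q)\le o_d(1)n$.

Combine this with (B3) and (B7). Every block product with $|M|\le c/\lambda$ has $G(Q)\le G_{\rm MF}-c'n$ for large $d$, where $c'>0$ depends only on $\lambda$. By (A2), such components have total weight $o_d(1)$ in a nearly optimal mixture. Every other component satisfies $\mathbb E|\langle z,x\rangle|/n\ge|M|>c/\lambda$. Take $c_*=c/2$. ∎

**Proof of Corollary 4.** Take $\kappa_0\le3/2$. Theorem 3(a) covers $d\ge d_0$, so let $3\le d\le d_0$. Then $r^2\le1/2$, and Assumption 3.1 holds with an absolute $L$. By (B1), $f\le\kappa_0-1$.

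Suppose $G(Q_n,\vartheta_n)\ge-o_P(n)$ for block products $Q_n$. By (B2), $X=\mu^2+o(1)\le2f+o_P(1)$. Put $\hat a=n\hat p$ and $\hat b=n\hat q$. For small $f$ these are bounded, since $(1+X)\hat a+(1-X)\hat b=2d+o_P(1)$. Moreover,
$$\frac Dn=\frac{(1+X)\,\hat a\log(\hat a/d)+(1-X)\,\hat b\log(\hat b/d)}4+o_P(1).$$
At $X=0$ and $\hat a\hat b=0$, the main term equals $\frac d2\log2\ge\frac32\log2$. On the other hand, (3) and Lemma 6(i) give $D/n\le f+\log2+o_P(1)$.

By continuity, there is an absolute $L$ such that $\hat a,\hat b\in[1/L,L]$ whp for all sufficiently small $f$. Decrease $\kappa_0$ so that this holds and $\kappa_0-1\le\kappa(L)$. Theorem 1 then applies to $(Q_n,\hat\vartheta_n)$, and the last paragraph of Step 3 completes the proof. ∎

## References

- J. Banks, C. Moore, J. Neeman and P. Netrapalli (2016). Information-theoretic thresholds for community detection in sparse networks. *COLT*.
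- P. Bickel, D. Choi, X. Chang and H. Zhang (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41.
- B. Bollobás, S. Janson and O. Riordan (2007). The phase transition in inhomogeneous random graphs. *Random Structures Algorithms* 31.
- A. Celisse, J.-J. Daudin and L. Pierre (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.* 6.
- J.-J. Daudin, F. Picard and S. Robin (2008). A mixture model for random graphs. *Stat. Comput.* 18.
- A. Decelle, F. Krzakala, C. Moore and L. Zdeborová (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* 84.
- A. Dembo, A. Montanari and S. Sen (2017). Extremal cuts of sparse random graphs. *Ann. Probab.* 45.
- S. Gaucher and O. Klopp (2021). Optimality of variational inference for stochastic block model with missing links. arXiv:2111.03305.
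- B. Ghorbani, H. Javadi and A. Montanari (2019). An instability in variational inference for topic models. *ICML*.
- F. Guerra and F. L. Toninelli (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* 230.
- V. Jain, F. Koehler and E. Mossel (2018). The mean-field approximation: information inequalities, algorithms, and complexity. *COLT*.
- X. Li and C. M. Le (2023). Variational inference: posterior threshold improves network clustering accuracy in sparse regimes. arXiv:2301.04771.
- B. Liu, J. Wang and M.-C. Yue (2026). Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376.
- L. Massoulié (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.
- E. Mossel, J. Neeman and A. Sly (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields* 162.
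- E. Mossel, J. Neeman and A. Sly (2018). A proof of the block model threshold conjecture. *Combinatorica* 38.
- E. Mossel, A. Sly and Y. Sohn (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv preprint.
- S. Nakajima, R. Tomioka, M. Sugiyama and S. D. Babacan (2015). Condition for perfect dimensionality recovery by variational Bayesian PCA. *JMLR* 16.
- P. Sarkar, Y. X. R. Wang and S. S. Mukherjee (2021). When random initializations help: a study of variational inference for community detection. *JMLR* 22.
- R. E. Turner and M. Sahani (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*, Cambridge University Press.
- M. Yin, Y. X. R. Wang and P. Sarkar (2020). A theoretical case study of structured variational inference for community detection. *AISTATS*.
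- A. Y. Zhang and H. H. Zhou (2020). Theoretical and computational guarantees of mean field variational inference for community detection. *Ann. Statist.* 48.
- P. Zhang, F. Krzakala, J. Reichardt and L. Zdeborová (2012). Comparative study for inference of hidden classes in stochastic block models. *J. Stat. Mech.* P12021.
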